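# A Short Proof of the N-term Estimate for a Stabilized Easy Path Wavelet Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Easy Path Wavelet Transform* (EPWT) decomposes bivariate data by univariate wavelet filters that act along a new path at each level. Plonka, Iske and Tenorth stated that, under suitable path conditions, the $N$ largest EPWT coefficients of a function that is piecewise in $C^\alpha\cap W_2^{\alpha+1}$ yield the squared $L^2$-error $\mathcal O(N^{-\alpha})$. Their argument presupposes a stable transition between the levels. We show by an example for $\alpha=2$ that their transition can lose the function altogether if the paths approximate their points only up to a multiple of the mesh width. We replace the transition by a stable one and give a short proof of the estimate for the resulting transform, for all $\alpha>0$ and for all functions, wavelets and paths admitted in the original statement. For the original transition, the same proof gives the estimate under the boundedness and stability properties on which the earlier argument rests.

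**Key words.** wavelet transform along pathways, $N$-term approximation, multilevel stability, piecewise smooth functions

**AMS Subject classifications.** 41A25, 42C40, 65T60, 94A08

## 1 Introduction

A jump of a univariate function affects only a bounded number of wavelet coefficients per level. An edge in an image affects more and more tensor product wavelets as the scale becomes finer, and many systems have been designed to overcome this defect. Curvelets [3] and shearlets [8] are fixed frames suited to piecewise $C^2$-functions with $C^2$-edges, whereas bandelets [9] are adapted to the given image.

The *Easy Path Wavelet Transform* (EPWT) of Plonka [12] is also adaptive. At each level, it orders the data along a path that rarely crosses an edge and applies one step of a univariate wavelet transform. Related schemes can be found in [2, 15]. For Haar wavelets, suitable paths, and piecewise Hölder continuous functions of order $\alpha\le1$, it was shown in [14] that

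$$\|F^{2J}-F^{2J}_N\|_{L^2}^2\le C\,N^{-\alpha}. \tag{1.1}$$

Here $F^{2J}$ represents $2^{2J}$ samples of $F$, the function $F_N^{2J}$ is reconstructed from the $N$ largest coefficients, and $C$ is independent of $J$.

Plonka, Iske and Tenorth [13, Theorem 4.1] state (1.1) for smooth biorthogonal wavelets and arbitrary $\alpha$, where $F$ is piecewise in $C^\alpha\cap W_2^{\alpha+1}$. They use smooth curves that only approximate the data points, and they pass from one curve to the next by polyharmonic spline interpolation. Their proof rests on two properties of this transition. The intermediate splines are assumed to be uniformly smooth, and the reconstruction error is asserted to be controlled by the discarded coefficients.

The second property can fail even if the first one holds. For $\alpha=2$, with the path conditions read as in Subsection 2.3, we exhibit a nonzero polynomial all of whose coefficients vanish. Thus the theorem cannot be proved as it stands: one has to change the transition or assume its stability. We treat both options, under the conditions of [13] on the function, the wavelets and the paths.

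* For a *stabilized* transition, we prove (1.1) with no further assumption. The paths, the wavelet filter and the thresholding rule are unchanged, but the transform is not identical to that of [13].
* For the transition of [13], we prove (1.1) under the two properties above. This takes only Lemma 3.1 and the counting argument in Section 4.

The proof is shorter for two reasons. First, substituting one Taylor polynomial into another replaces the Faà di Bruno formula, the moduli of smoothness and the projection estimates of [13]. Second, we compare every level directly with $F$. Hence no smoothness of intermediate functions is needed, and spline theory enters only through one standard error bound on the original grid.

Several ingredients are borrowed. The counting argument is the usual one for piecewise smooth signals, cf. [6, 14], and the binary tree in Lemma 3.2 is that of the Haar EPWT [12, 14]. The path smoothness condition and the use of spirals come from [13], where they are credited to remarks of Mirebeau. Improving stability by changing complement spaces is known from [4, 10], and for the sampling of spectrally band-limited functions we refer to [11].

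The paper is organized as follows. Section 2 contains the setting and the counterexample. In Section 3 we construct the stabilized transform and estimate the wavelet coefficients. The $N$-term estimate is proved in Section 4.

## 2 The EPWT and its Path Conditions

### 2.1 The Function Model

Let $\Omega\subset[0,1]^2$ be the disjoint union of regions $\Omega_1,\dots,\Omega_K$, each of which is a Lipschitz domain together with a part of its boundary. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $|\cdot|$ for Euclidean norms. Fix $\alpha>0$ and put

$$m=\lfloor\alpha\rfloor,\qquad s=\alpha+1,\qquad h_j=2^{-j/2}.$$

A function $G$ on $\Omega$ has *Hölder bound* $M$ if, for each $i$ and each $x_0\in\Omega_i$, there is a polynomial $q$ of degree at most $m$, with coefficients bounded by $M$, such that

$$|G(x)-q(x-x_0)|\le M|x-x_0|^\alpha\qquad\text{for all }x\in\Omega_i. \tag{2.1}$$

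On Lipschitz regions, such a bound follows from a bound on the usual $C^\alpha(\Omega_i)$-norms.

Let $H$ be the Hilbert space of functions that are continuous on each region and satisfy $\|u\|_H^2:=\sum_i\|u\|^2_{W_2^s(\Omega_i)}<\infty$. We use Sobolev–Slobodeckij norms, so that $\|u\|\le\|u\|_H$. As in [13], we assume that **$F$ belongs to $H$ and has a finite Hölder bound**.

The samples of $F$ are taken on a grid $I_{2J}\subset\Omega$ of $2^{2J}$ points. Distinct grid points have distance at least $\kappa2^{-J}$, for a fixed $\kappa>0$, and each point of $\Omega$ is within $2^{-J}$ of the grid.

### 2.2 Polyharmonic Spline Interpolation

Let $\mathcal Iu$ be obtained by interpolating $u$ on $I_{2J}\cap\Omega_i$, separately in each region, by a polyharmonic spline [7]. The kernel is $r^{2\alpha}$, or $r^{2\alpha}\log r$ for integer $\alpha$, and the polynomial part has degree at most $m$.

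We use the following result, see [1]. On a bounded Lipschitz domain, and for points of sufficiently small fill distance $h$, the interpolant is unique, and its $L^2$-error is at most $Ch^s\|u\|_{W_2^s}$. By the interior cone condition, the fill distance of the grid in each region is $\mathcal O(2^{-J})$. As in [13], we take $J$ large enough for the result to apply. Then

$$\|u-\mathcal Iu\|\le C\,h_{2J}^s\|u\|_H\qquad\text{for all }u\in H. \tag{2.2}$$

We put $F^{2J}=\mathcal IF$. The range of $\mathcal I$ is a subspace $\mathcal V^{2J}\subset L^2(\Omega)$ of dimension $2^{2J}$.

### 2.3 Conditions for the Path Functions

For $j=1,\dots,2J$, let $\tilde p^j:\mathbb R\to\Omega$ be a measurable $1$-periodic *path function* with *nodes* $x^j_\ell=\tilde p^j(2^{-j}\ell)$, $0\le\ell<2^j$. Put $\tilde\Gamma^{2J}=I_{2J}$, and for $j<2J$ let $\tilde\Gamma^j$ consist of the $2^j$ nodes $x^{j+1}_{2n}$. Points are counted with multiplicity.

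At each level, at most $C_1$ of the intervals $[2^{-j}\ell,2^{-j}(\ell+1)]$ per period may be declared *exceptional*. An interval is *good* if it is a union of non-exceptional ones. We require the following, with constants $C_1,C_2,\mu$ independent of $j$ and $J$.

**(a) Region condition.** On each good interval, $\tilde p^j$ stays in one region.

**(b) Path smoothness condition.** On each good interval $T$, we have $\|\tilde p^j\|_{C^\beta(T)}\le C_2h_j^{-\beta}$ for $0\le\beta\le\max\{\alpha,1\}$.

**(c) Matching condition.** There is a bijection from $\tilde\Gamma^j$ to the nodes of level $j$ that moves no point by more than $\mu h_j$.

All paths admitted in [13] satisfy these conditions. The diameter condition of [13] need not be listed, since it follows from (b) with $\beta=1$. We do not require $\mu$ to be small.

**Remark.** For $j=2J$, condition (c) is formula (3.1) of [13]. In Section 3.2 of that paper the tolerance is printed as $\mu2^{-j}$. This disagrees with (3.1), and we read it as $\mu2^{-j/2}$. Our theorems cover both readings, while Example 2.1 refers to (c).

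### 2.4 The EPWT Algorithm

Let $\varphi,\tilde\varphi,\psi,\tilde\psi$ be compactly supported biorthogonal scaling functions and wavelets [5], with $\int\tilde\varphi=1$, such that $\tilde\psi$ annihilates the polynomials of degree at most $m$. Write $\varphi_{j,\ell}=2^{j/2}\varphi(2^j\cdot-\ell)$, and similarly for the other functions. With inner products taken over $\mathbb R$, the scaling and wavelet coefficients of $u$ along $\tilde p^j$ are

$$S_ju=\big(\langle u\circ\tilde p^j,\tilde\varphi_{j,\ell}\rangle\big)_{\ell=0}^{2^j-1},\qquad D_ju=\big(\langle u\circ\tilde p^j,\tilde\psi_{j-1,n}\rangle\big)_{n=0}^{2^{j-1}-1}.$$

By the refinement equation, $D_j=W_jS_j$, where $W_j:\mathbb R^{2^j}\to\mathbb R^{2^{j-1}}$ is the periodic high-pass analysis filter. By biorthogonality, the high-pass synthesis filter $W_j^+$ is a right inverse of $W_j$. Since the filters are finite, both maps have norm at most some $C_W\ge1$ that is independent of $j$.

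The transform analyzed in [13] will be called the *interpolating EPWT*. For $j=2J,\dots,1$, it computes

$$d^{j-1}=D_jF^j,\qquad f^{j-1}=\sum_{n\in\mathbb Z}\langle F^j\circ\tilde p^j,\tilde\varphi_{j-1,n}\rangle\,\varphi_{j-1,n},$$

and it defines $F^{j-1}$ as the piecewise polyharmonic spline with the values $f^{j-1}(2^{1-j}n)$ at the points $x^j_{2n}$. Finally, $d^{-1}=f^0(0)$.

Let $\mathbf d=(d^{-1},d^0,\dots,d^{2J-1})$, and let $\mathbf d_N$ arise from $\mathbf d$ by keeping $N$ entries of largest modulus and setting the others to zero. The two properties used in [13] are the following.

**(A1)** The functions $F^j$ have a Hölder bound independent of $j$ and $J$.

**(A2)** The reconstruction $F_N^{2J}$ from $\mathbf d_N$ satisfies $\|F^{2J}-F_N^{2J}\|\le C|\mathbf d-\mathbf d_N|$, with $C$ independent of $N$ and $J$.

Property (A1) is the form in which the Sobolev bound assumed at [13, (3.8)] is applied. Property (A2) is asserted in [13, Section 4].

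**Example 2.1.** *Let $\alpha=2$ and $\mu>0$. There are a domain, wavelets, a function $F\neq0$ and, for all large $J$, grids and paths satisfying (a)–(c), such that the interpolating EPWT satisfies (A1) and yields $F^{2J}=F$ and $\mathbf d=0$.*

Let $\varphi$ be the B-spline of order five, with a smooth dual from [5]. Put $z(u,\theta)=\varepsilon\sqrt{1+u}\,(\cos2\pi\theta,\sin2\pi\theta)$. Up to a translation, let $\Omega=\Omega_1$ be the annulus given by $0\le u\le1$. We take the quadratic polynomial

$$F(z)=|z|^2/\varepsilon^2-\tfrac32=u-\tfrac12$$

and the grid points $z((a+\frac12)2^{-J},b2^{-J})$, $0\le a,b<2^J$. With $w(t)=2\operatorname{dist}(t,\mathbb Z)$ and $k=\lfloor j/2\rfloor$, consider the closed spirals

$$\tilde p^j(t)=z(u_j(t),2^kt),\qquad u_j(t)=\sum_{n\in\mathbb Z}w(2^{-k}n)\,\varphi(2^kt-n).$$

We have $0\le u_j\le1$ and $u_j=w+\mathcal O(2^{-k})$. The $r$-th derivative of $\tilde p^j$ is $\mathcal O(2^{rk})$ for $r\le2$. So (a) and (b) hold without exceptional intervals. Moreover, there are matchings with displacement $\mathcal O(\varepsilon h_j)$:

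* For $j=2J$, match the node of index $a2^J+b$ with the grid point of indices $\min\{2a,2^{J+1}-1-2a\}$ and $b$.
* For even $j<2J$, we have $\tilde p^{j+1}=\tilde p^j$.
* For $j=2k+1$, consider a parameter interval $[a2^{-k},(a+1)2^{-k})$. Here the nodes take each multiple of $2^{-k-1}$ once as a value of $\theta$ modulo $1$, and the points of $\tilde\Gamma^j$ take each multiple of $2^{-k}$ twice. All radii agree up to $\mathcal O(\varepsilon2^{-k})$. Match the points in the order of their angles.

The sets $\tilde\Gamma^j$ become dense in $\Omega$. Hence there is a $j_0$, independent of $\varepsilon$ and $J$, such that no nonzero quadratic polynomial vanishes on $\tilde\Gamma^j$ for $j\ge j_0$. Now replace $u_j$ by the constant $\frac12$ for $j\le j_0$. For sufficiently small $\varepsilon$, the grid is admissible and (c) holds at all levels. Coinciding nodes may be separated by an arbitrarily small smooth change of the angles, which does not alter $F\circ\tilde p^j$.

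Polynomial reproduction gives $F^{2J}=F$. Suppose that $F^j=F$ and $j>j_0$. Then $F^j\circ\tilde p^j=u_j-\frac12$ lies in the scaling space of level $k\le j-1$. Hence $d^{j-1}=0$ and $f^{j-1}=F\circ\tilde p^j$, so that $F^{j-1}=F$. But $F\circ\tilde p^{j_0}=0$, so all remaining data, splines and coefficients vanish. Thus $\mathbf d=0$. Since $F^j\ne F^{j-1}$ only for $j=j_0$, both (A1) and the estimate assumed in [13, (3.8)] hold.

With these paths, $F$ and $-F$ have the same coefficients. This remains true under any other convention for the underdetermined interpolation problems at the lowest levels, because the data there are identical. Every reconstruction from the coefficients and the paths therefore has an error of at least $\|F\|$ for one of the two functions, for all $N$ and $J$. This contradicts (1.1).

## 3 Decay of the EPWT Wavelet Coefficients

We first outline the argument. The vectors $D_jF$ decay at the required rate by Taylor's formula. We therefore look for a stable transform whose coefficients are close to them. The map $S_j$ need not be injective on a given space of dimension $2^j$, but it is well conditioned on slowly varying functions. We retain it on these functions and complete it by an isometry.

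From now on, (a)–(c) are assumed. Constants in $\lesssim$ and $\mathcal O$ may depend on $\alpha$, the regions, the wavelets and $\kappa,C_1,C_2,\mu$, but not on $j$, $J$ or $N$.

### 3.1 A Single Level of the EPWT

Choose an integer $L$, depending only on the wavelets, such that $T_\ell=[2^{-j}(\ell-L),2^{-j}(\ell+L)]$ contains the support of $\tilde\varphi_{j,\ell}$ and, for $\ell=2n$, that of $\tilde\psi_{j-1,n}$. We call $\ell$ *regular* if $T_\ell$ is good. At most $2LC_1$ indices per level are irregular.

**Lemma 3.1** *If $G$ has Hölder bound $M$, then $|D_jG(n)|\lesssim Mh_j$ for all $n$, and $|D_jG(n)|\lesssim Mh_j^{\alpha+1}$ if $2n$ is regular.*

**Proof.** The first bound follows from $|G|\le M$ and $\|\tilde\psi_{j-1,n}\|_{L^1}\lesssim h_j$.

Let $\ell=2n$ be regular, and put $x_0=x^j_\ell$. Parametrize $T_\ell$ by $t=2^{-j}\ell+h_j\tau$ with $|\tau|\le Lh_j$, and let $y(\tau)=\tilde p^j(t)-x_0$. By (b), the curve $y$ is bounded in $C^{\max\{\alpha,1\}}$, uniformly in $j$. Its Taylor polynomial $y_m$ of degree $m$ at $0$ thus has bounded coefficients, and

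$$|y(\tau)|\lesssim|\tau|,\qquad |y(\tau)-y_m(\tau)|\lesssim|\tau|^\alpha.$$

By (a) and (2.1),

$$G(\tilde p^j(t))=q(y(\tau))+\mathcal O(M|\tau|^\alpha)=q(y_m(\tau))+\mathcal O(M|\tau|^\alpha).$$

The monomials of $q\circ y_m$ of degree greater than $m$ are also $\mathcal O(M|\tau|^\alpha)$. Hence, on $T_\ell$, the function $G\circ\tilde p^j$ differs by $\mathcal O(Mh_j^\alpha)$ from a polynomial of degree at most $m$, and $\tilde\psi_{j-1,n}$ annihilates this polynomial. □

### 3.2 Sampling along the Paths

The nodes inherit the even distribution of the grid.

**Lemma 3.2** *There is a constant $R$ such that every disc of radius $h_j$ contains at most $R$ nodes of level $j$, and every disc of radius $Rh_j$ inside $\Omega$ contains at least one.*

**Proof.** Send each grid point to its matched node of level $2J$. Then successively send $x_\ell^{k+1}$ to the node of level $k$ that is matched with $x^{k+1}_{2\lfloor\ell/2\rfloor}$. Each node of level $j$ receives exactly $\nu=2^{2J-j}$ grid points.

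By (b) and (c), a step from level $k+1$ to level $k$ has length at most $(C_2+\mu)h_k$, unless it uses an exceptional interval. The latter happens to at most $C_12^{2J-k-1}$ grid points. Summing over $k\ge j$, we see that all but $C_1\nu$ grid points travel at most $R_0h_j$, for a constant $R_0$.

If a disc of radius $h_j$ contains $n$ nodes, then the concentric disc of radius $(R_0+1)h_j$ contains at least $(n-C_1)\nu$ grid points. Since the grid is separated, it contains $\mathcal O(\nu)$ of them, and so $n\lesssim1$.

Conversely, a disc of radius $rh_j$ inside $\Omega$, with $r>1$, contains at least $(r-1)^2\nu$ grid points, by the density of the grid and a comparison of areas. If $(r-1)^2>C_1$, one of them travels at most $R_0h_j$. So the concentric disc of radius $(r+R_0)h_j$ contains a node. □

**Lemma 3.3** *Let $u\in H$ and $h_j\le\delta\le1$, and put $\eta=\frac{h_j}{\delta}\big(\|u\|+\delta^s\|u\|_H\big)$. Then, with constants independent of $u$ and $\delta$,*

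$$|D_ju|\lesssim\eta,\qquad |S_ju|\lesssim\|u\|+\eta,\qquad \|u\|\lesssim|S_ju|+\eta.$$

**Proof.** Write $h=h_j$. Stein's extension operator [16, Chapter VI] is bounded from $W_2^r(\Omega_i)$ to $W_2^r(\mathbb R^2)$ for all integers $r\ge0$, and by interpolation for $r=s$. Let $U_i$ be the extension of $u|_{\Omega_i}$. Since $s>1$, the weight $1+|\delta\xi|^s$ dominates $|\delta\xi|$, and its reciprocal has $L^2(\mathbb R^2)$-norm $\mathcal O(\delta^{-1})$. Plancherel's theorem and the Cauchy–Schwarz inequality therefore give

$$h\|\nabla U_i\|_{L^2}+h\|U_i\|_{L^\infty}\lesssim\eta. \tag{3.1}$$

Tile the plane by squares $Q$ of side $h$, and let $Q^*$ be the concentric enlargement of $Q$ by a sufficiently large fixed factor. The Sobolev embedding and Poincaré's inequality, rescaled from the unit square, yield

$$\omega_i(Q):=h\sup_{x,y\in Q^*}|U_i(x)-U_i(y)|\lesssim h\|\nabla U_i\|_{L^2(Q^*)}+h^s|U_i|_{W_2^s(Q^*)}.$$

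The squares $Q^*$ have bounded overlap, and $h^s\le h\delta^{s-1}$. Hence

$$\sum_{i,Q}\omega_i(Q)^2\lesssim\eta^2. \tag{3.2}$$

Consider the sample vector $\sigma=(h\,u(x_\ell^j))_\ell$. If $\ell$ is regular and $x^j_\ell\in Q\cap\Omega_i$, then $\tilde p^j(T_\ell)\subset Q^*\cap\Omega_i$ by (a) and (b). Since $\int\tilde\varphi_{j,\ell}=h$ and $\int\tilde\psi=0$, the corresponding entries of $S_ju-\sigma$ and $D_ju$ are $\mathcal O(\omega_i(Q))$. The boundedly many other entries are $\mathcal O(\eta)$ by (3.1). Each square contains at most $R$ nodes, so (3.2) gives

$$|S_ju-\sigma|+|D_ju|\lesssim\eta.$$

It remains to compare $|\sigma|$ with $\|u\|$. For every node $x_\ell^j\in Q^*\cap\Omega_i$, we have

$$\big|\,|\sigma_\ell|-\|U_i\|_{L^2(Q)}\big|\le\omega_i(Q). \tag{3.3}$$

Applying this to each node and the square containing it, we get $|\sigma|\lesssim\|u\|+\eta$.

If $h$ is below a suitable constant $h_*$, the interior cone condition and Lemma 3.2 provide a node in $Q^*\cap\Omega_i$ for every $Q$ that meets $\Omega_i$. Each node serves boundedly many squares, so (3.3) gives $\|u\|\lesssim|\sigma|+\eta$. If $h\ge h_*$, this bound is trivial, because $\eta\ge h\|u\|$. □

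### 3.3 The Transition between the Levels

The embedding $H\subset L^2(\Omega)$ is compact. Hence $H$ has a basis $(e_n)$ that is orthogonal in both spaces, with $\|e_n\|=1$ and $\|e_n\|_H\to\infty$. For a constant $A\ge2$, to be fixed below, put

$$\delta_j=Ah_j,\qquad \mathcal E_j=\operatorname{span}\{e_n:\ \delta_j^s\|e_n\|_H\le1\}.$$

These spaces of slowly varying functions increase with $j$. They are trivial if $\delta_j>1$, in particular for $j=0$. Each $P\in\mathcal E_j$ satisfies $\delta_j^s\|P\|_H\le\|P\|$.

We apply Lemma 3.3 to $P\in\mathcal E_j$ at a level $k\ge j$, with $\delta=\delta_j$. Then $\eta\le2A^{-1}2^{(j-k)/2}\|P\|$, and for large $A$ this term can be absorbed in the third inequality. Together with (2.2), we obtain a constant $\gamma\ge1$, *independent of $A$*, such that for all sufficiently large $A$,

$$\frac{\|P\|}{\gamma}\le|S_jP|\le\gamma\|P\|,\qquad |D_kP|\le\frac\gamma A\,2^{(j-k)/2}\|P\|,\qquad \|P-\mathcal IP\|\le\frac\gamma A\|P\|. \tag{3.4}$$

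We fix such an $A$ with $A\ge3\gamma^2C_W$.

**Lemma 3.4** *There are spaces $\mathcal V^0\subset\dots\subset\mathcal V^{2J}$, with $L^2$-orthogonal projections $\Pi_j$, and isomorphisms $B_j:\mathcal V^j\to\mathbb R^{2^j}$ with $\gamma^{-1}\|v\|\le|B_jv|\le2\gamma\|v\|$, such that for $j\ge1$,*

$$B_j\Pi_jP=S_jP\qquad\text{for all }P\in\mathcal E_j, \tag{3.5}$$

$$\|\Pi_ju-\Pi_{j-1}u\|\le\gamma C_W|W_jB_j\Pi_ju|\qquad\text{for all }u\in L^2(\Omega). \tag{3.6}$$

**Proof.** We descend from $j=2J$. Suppose that $\mathcal V^j$ is given and that (3.5) and (3.6) hold at all levels $k>j$. For $P\in\mathcal E_j\subset\mathcal E_k$, we then have $W_kB_k\Pi_kP=D_kP$. By orthogonality and (3.4),

$$\begin{aligned}
\|P-\Pi_jP\|^2&=\|P-\Pi_{2J}P\|^2+\sum_{k=j+1}^{2J}\|\Pi_kP-\Pi_{k-1}P\|^2\\
&\le\frac{\gamma^2}{A^2}\Big(1+\gamma^2C_W^2\sum_{k>j}2^{j-k}\Big)\|P\|^2\le\frac14\|P\|^2.
\end{aligned}$$

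Hence $\frac12\|P\|\le\|\Pi_jP\|\le\|P\|$. By (3.4), formula (3.5) therefore defines a bijection from $\Pi_j\mathcal E_j$ onto $S_j\mathcal E_j$ with the stated bounds. The orthogonal complements of these spaces in $\mathcal V^j$ and $\mathbb R^{2^j}$ have equal dimension. We extend $B_j$ by any linear isometry between them, which preserves the bounds. For $j=0$, the map $B_0$ is just an isometry.

For $j\ge1$, let $\mathcal V^{j-1}$ be the kernel of $W_jB_j$. It has dimension $2^{j-1}$, since $W_j$ is surjective. For $v=\Pi_ju$, the function $v-B_j^{-1}W_j^+W_jB_jv$ lies in $\mathcal V^{j-1}$. So the distance of $v$ from $\mathcal V^{j-1}$ is at most $\gamma C_W|W_jB_jv|$, which is (3.6). □

We define the **stabilized EPWT** of $F^{2J}$ by

$$c^j=B_jF^j,\qquad d^{j-1}=W_jc^j,\qquad F^{j-1}=\Pi_{j-1}F^j\qquad\text{for }j=2J,\dots,1,$$

and $d^{-1}=B_0F^0$. As before, $F^j$ is a bivariate low-pass function, and the wavelet filter is applied to its data vector $c^j$ along the path $\tilde p^j$. The maps $B_j$ and $\Pi_j$ are built from $\alpha$, the regions, the grid, the wavelets and the paths, without reference to $F$.

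From here on, constants may also depend on $\|F\|_H$, on the Hölder bound of $F$ and, for the interpolating EPWT, on the constants in (A1) and (A2).

**Theorem 3.5** *Let $F$ be as in Subsection 2.1, and let the paths satisfy (a)–(c). Then the stabilized EPWT satisfies $|c^j-S_jF|\lesssim h_j^{\alpha+1}$ for $j=1,\dots,2J$, and*

$$|d^{j-1}(n)|\lesssim\begin{cases}2^{-j(\alpha+1)/2}&\text{if }2n\text{ is regular at level }j,\\ 2^{-j/2}&\text{otherwise.}\end{cases} \tag{3.7}$$

*Under (A1), the estimate (3.7) also holds for the interpolating EPWT.*

**Proof.** Let $P$ be the part of the expansion of $F$ in the basis $(e_n)$ that belongs to $\mathcal E_j$. Then $\|F-P\|\le\delta_j^s\|F\|_H$ and $\|F-P\|_H\le\|F\|_H$. Since $F^j=\Pi_jF^{2J}$, formula (3.5) gives

$$c^j-S_jF=B_j\Pi_j(F^{2J}-P)-S_j(F-P).$$

By Lemma 3.3 with $\delta=h_j$, and by (2.2),

$$|c^j-S_jF|\lesssim\|F^{2J}-F\|+\|F-P\|+h_j^s\|F-P\|_H\lesssim h_j^s.$$

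Consequently $|d^{j-1}-D_jF|\lesssim h_j^{\alpha+1}$, and (3.7) follows from Lemma 3.1 with $G=F$. For the interpolating EPWT, apply Lemma 3.1 with $G=F^j$. □

## 4 N-term Approximation obtained from the EPWT

The stabilized EPWT is a linear map $\mathcal T:\mathcal V^{2J}\to\mathbb R^{2^{2J}}$. By orthogonality and Lemma 3.4, every $v\in\mathcal V^{2J}$ satisfies

$$\|v\|^2=\|\Pi_0v\|^2+\sum_{j=1}^{2J}\|\Pi_jv-\Pi_{j-1}v\|^2\le\gamma^2C_W^2\,|\mathcal Tv|^2. \tag{4.1}$$

Hence $\mathcal T$ is injective and, since the dimensions agree, invertible. With $\mathbf d=\mathcal TF^{2J}$, the $N$-term approximation is $F_N^{2J}=\mathcal T^{-1}\mathbf d_N$.

**Theorem 4.1** *Let $\alpha>0$, let $F$, the grid and the wavelets be as in Section 2, and let the paths satisfy (a)–(c). Let $F_N^{2J}$ be reconstructed from the $N$ largest coefficients of either*

*(i) the stabilized EPWT, or*

*(ii) the interpolating EPWT, where in this case (A1) and (A2) are assumed.*

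*Then*

$$\|F^{2J}-F_N^{2J}\|^2\le\tilde C\,N^{-\alpha}\qquad\text{for all }N\ge1,$$

*with a constant $\tilde C$ independent of $N$ and $J$.*

**Proof.** By (4.1) in case (i), and by (A2) in case (ii), it suffices to show that $|\mathbf d-\mathbf d_N|^2\lesssim N^{-\alpha}$.

For an integer $k\ge0$, keep all entries of $d^{-1},\dots,d^{k-1}$, together with the irregular entries of $d^j$ for $k\le j<\lceil\alpha\rceil k$. These are at most $n_k=2^k+2LC_1\lceil\alpha\rceil k$ entries. By (3.7), the sum of the squares of all other entries is at most a constant times

$$\sum_{j\ge k}2^j\,2^{-j(\alpha+1)}+\sum_{j\ge\lceil\alpha\rceil k}2^{-j}\lesssim2^{-k\alpha}.$$

Since $n_0=1$, we can choose $k$ with $n_k\le N<n_{k+1}$, and then $N\lesssim2^k$. Keeping the $N$ largest entries leaves a sum of squares that is no larger. Hence $|\mathbf d-\mathbf d_N|^2\lesssim2^{-k\alpha}\lesssim N^{-\alpha}$. □

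**Corollary 4.2** *Under the assumptions of Theorem 4.1,*

$$\|F-F_N^{2J}\|^2\lesssim N^{-\alpha}+2^{-2J(\alpha+1)}.$$

**Proof.** Combine Theorem 4.1 with (2.2). □

**Remark.** Like the spline construction in [13], the stabilized transition is a theoretical device. Its matrices are in general dense, and we do not claim a fast algorithm. As in [13], the existence of paths satisfying the conditions is a hypothesis, and the regions and paths count as side information. We make no assertion about the EPWT of [12] that merely permutes the data between the levels.
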